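# A Short Convergence Proof for Mixture Weight Estimation in Multi-source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the algorithm of Deng, Kuzborskij and Mahdavi for weighting source domains against a target domain. Their principal optimization theorem says that it reaches an $\epsilon$-stationary point of a compositional strongly-convex-nonconcave minimax problem with $O(\epsilon^{-4})$ stochastic gradients. We give a short, self-contained proof. A single bounded function of the current iterate replaces their two nested potentials, and the tracking error is bounded without reference to the motion of the iterates. Unlike the usual analyses of gradient descent-ascent, the proof needs neither smoothness of the value function nor a recursion for the distance to the best response. Our bound implies the final inequality of the original analysis, and it allows larger step sizes. We also show that the constant in the original complexity statement must depend on the ratio of the step sizes.

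## 1 Introduction

A learner with $N$ sources of data and one target domain has to decide how much weight each source receives. Starting from a generalization bound of Konstantinov and Lampert [8], Deng, Kuzborskij and Mahdavi [4] cast this decision as a minimax problem $\min_\alpha\max_w F(\alpha,w)$ over mixture weights $\alpha$ and model parameters $w$. Two features make the problem difficult. The objective is not concave in $w$. Also, the risks appear inside a nonlinear function, so minibatch gradients are biased. Theorem 2 of [4] states that a corrected form of simultaneous gradient descent-ascent nevertheless converges. That theorem is our subject; the model prediction results of [4] are separate.

The proof in [4] adapts the potential of Xu *et al.* [13] and the tracking lemma of Chen, Sun and Yin [3]. It uses eight lemmas and two nested potentials, which record several past iterates, the tracking errors and the increments of the tracking variables. The extension by Deng, Qiao and Mahdavi [5, Theorem 3] follows the same plan.

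Another route is to exchange the players and use the theory of nonconvex-strongly-concave problems [2, 10]. There one proves that the best response is Lipschitz, deduces from Danskin's theorem that the value function is smooth, and couples a descent inequality to a recursion for the distance to the best response. The recent simplification by Tapia-Riera, Castera and Papadakis [12] retains these steps. It treats deterministic alternating updates with the nonconvex variable unconstrained, and it measures the gradient of the value function rather than the gap used in [4]. The preprint [1] also concerns compositional descent-ascent; we have not compared its proofs with ours.

The closest precedent for our argument is due to Yang *et al.* [14], who analyze unconstrained alternating updates using the value function plus a multiple of the inner optimality gap. Our potential,
$$H(\alpha,w)=F(\alpha,w)-2\min_{\alpha'}F(\alpha',w),$$
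belongs to their family. The simplification lies in how it is used: we never differentiate it, and we compare consecutive values through a single minimizer.

**Our contributions**

- We prove a descent inequality for $H$ with simultaneous, projected and arbitrarily inexact updates (Lemma 2). It bounds the stationary gap directly, and it takes the place of Lemmas 3 and 5–9 of [4].
- We obtain an explicit convergence bound (Theorem 1), from which Theorem 2 of [4] follows by substitution (Corollary 1).
- We show by examples that two things left implicit in the statement of [4] are necessary: a dependence on the ratio of the step sizes, and a variance bound for loss values.

**Notation** Norms are Euclidean, $\Delta^N$ is the probability simplex, and $\mathcal P_X$ is the projection onto a closed convex set $X$. A differentiable function is called $G$ Lipschitz if its gradient has norm at most $G$, and $L$ smooth if its gradient has Lipschitz constant $L$. Scalar functions act on vectors coordinatewise.

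## 2 Mixture Weights Estimation via Corrected Gradient Descent-Ascent

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. Let $f_i(w)=\mathbb E_\xi f_i(w;\xi)$ be the empirical risk of the target for $i=0$, and of source $i$ for $1\le i\le N$. Let $g\ge0$ be a smooth surrogate for the absolute value. With $m_j$ the size of source $j$ and $C>0$, put
$$h_j=f_0-f_j,\qquad v(w)=g(h(w))\in\mathbb R^N,\qquad Q=2C\operatorname{diag}(1/m_1,\dots,1/m_N).$$
The problem of [4] is
$$\min_{\alpha\in\Delta^N}\max_{w\in\mathcal W}\;F(\alpha,w):=\langle\alpha,v(w)\rangle+\tfrac12\alpha^\top Q\alpha. \tag{1}$$

**Algorithm 1** (Mixture Weight Estimation [4]). Start from $\alpha^0\in\Delta^N$, $w^{-1}=w^0\in\mathcal W$ and $z^0=h(w^0)$. At iteration $t\ge0$, draw $B$ fresh independent samples from each domain, let $h^t$ be the resulting minibatch estimate of $h$, and set
$$
\begin{aligned}
z^{t+1}&=h^t(w^t)+(1-\beta)\big(z^t-h^t(w^{t-1})\big),\\
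w^{t+1}&=\mathcal P_{\mathcal W}(w^t+\gamma g_w^t),& g_w^t&=\textstyle\sum_j\alpha_j^t\,g'(z_j^{t+1})\nabla h_j^t(w^t),\\
\alpha^{t+1}&=\mathcal P_{\Delta^N}(\alpha^t-\eta g_\alpha^t),& g_\alpha^t&=g(z^t)+Q\alpha^t.
\end{aligned}
$$
As in [4], the gradient complexity of $T$ iterations is $TB$.

### 2.1 Convergence Analysis

**Assumption 1.** For all $0\le i\le N$ and $w\in\mathcal W$:

1. $g$ is $G_g$ Lipschitz and $L_g$ smooth, and every $f_i(\cdot;\xi)$ is $G_f$ Lipschitz and $L_f$ smooth, where $G_g,L_g,G_f>0$.
2. $\mathbb E\|\nabla f_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma^2$ and $\mathbb E|f_i(w;\xi)-f_i(w)|^2\le\sigma^2$.
3. $F\le F_{\max}$ on $\Delta^N\times\mathcal W$.

The variance bound for loss values is not listed in Assumption 1 of [4], but Lemma 2 there uses it, and Example 2 below shows that it is needed. The initialization of $z^0$ and the nonnegativity of $F$ are likewise used in [4, Appendix A.3].

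**Proposition 1.** *Let $L=\max\{4G_f^2L_g+2G_gL_f,\;2C/m_{\min}\}$, $\mu=2C/m_{\max}$ and $\kappa=L/\mu$. Then $\mu I\preceq Q\preceq LI$, the function $F$ is $L$ smooth in each variable separately, and*
$$\|v(w)-v(w')\|^2\le4NG_g^2G_f^2\|w-w'\|^2.$$

*Proof.* Each $h_j$ is $2G_f$ Lipschitz and $2L_f$ smooth. Hence $\nabla v_j=g'(h_j)\nabla h_j$ has norm at most $2G_gG_f$ and Lipschitz constant at most $4G_f^2L_g+2G_gL_f$. The claims follow from (1) and the definition of $Q$. ∎

**Definition 1** (Convergence Measure [13]). The stationary gap is $\nabla G=(G_\alpha,G_w)$, where
$$G_\alpha=\frac{\alpha-\mathcal P_{\Delta^N}(\alpha-\eta\nabla_\alpha F(\alpha,w))}{\eta},\qquad G_w=\frac{w-\mathcal P_{\mathcal W}(w+\gamma\nabla_wF(\alpha,w))}{\gamma}.$$
We write $G_\alpha^t,G_w^t$ for the values at $(\alpha^t,w^t)$.

Our main result is proved in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds, $0<\beta\le1$, and*
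$$0<\eta\le\frac1{2L},\qquad 0<\gamma\le\min\Big\{\frac1{2L},\;\frac{\eta\mu^2}{96NG_g^2G_f^2}\Big\}. \tag{2}$$
*Put $S=\eta NG_g^2+\gamma G_g^2+\gamma G_f^2L_g^2$. Then for every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\big[\eta\|G_\alpha^t\|^2+\gamma\|G_w^t\|^2\big]\le\frac{8F_{\max}}T+\frac{576\,S\sigma^2}{\beta^3B}. \tag{3}$$

**Corollary 1** (Theorem 2 of [4]). *Suppose Assumption 1 holds and $\beta=0.1$. Let $\eta=\Theta(\mu/L^2)$ and $\gamma=\Theta\big(\mu^3/(NG_g^2G_f^2L^2)\big)$ satisfy (2) and $\gamma G_f^2L_g^2\le1$. Then a batch size*
$$B=\Theta\Big(\max\Big\{\frac{G_g^2N\sigma^2}{\epsilon^2},\frac{\kappa L\sigma^2}{\epsilon^2},1\Big\}\Big)$$
*gives $\frac1T\sum_{t=1}^T\mathbb E\|\nabla G(\alpha^t,w^t)\|^2\le\epsilon^2$ with gradient complexity, up to rounding $T$ to an integer,*
$$O\Big(\frac{\kappa LF_{\max}}{\epsilon^2}\cdot\max\Big\{\frac{\kappa L\sigma^2}{\epsilon^2},\frac{G_g^2N\sigma^2}{\epsilon^2},1\Big\}\Big). \tag{4}$$
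*With $\rho=\max\{\eta/\gamma,\gamma/\eta\}$, the constants hidden in $B$ and in (4) are $O(\rho)$ and $O(\rho^2)$ respectively.*

**Comparison with the original statement.** Every step size restriction above follows from those imposed in [4, Appendix A.3]. Dividing (3) by $\min\{\eta,\gamma\}$ gives a bound that is, term by term and up to absolute constants, no larger than the last explicit inequality of that appendix. To pass from that inequality to (4), [4] replaces $\max\{16/\gamma,4/\eta\}$ by $O(1/\eta)$, so its constant also contains the ratio of the step sizes. If (4) is instead read with an absolute constant for all ratios, it is false, as Example 1 shows.

### 2.2 Necessity of the Implicit Conditions

The two examples are not used in the proof. Both take $g(x)=\sqrt{1+x^2}$ and $Q=I$.

**Example 1** (Ratio of the step sizes). Let $\mathcal W=[1,3]$, $w^0=1$, $f_0(w;\xi)=w$ and $f_1=\dots=f_N=0$. We may take $\sigma=0$, $G_f=G_g=L_g=\mu=1$ and $L=F_{\max}=4$. For $\epsilon=1/2$, the expression inside (4) is therefore independent of $N$.

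Here $z_j^{t+1}=w^t$ and $g_w^t=g'(w^t)\in[1/\sqrt2,1]$. For $t\le1/\gamma$ we thus have $w^t\le2$ and $|G_w^t|^2\ge1/2$. The prescribed step size is $\gamma=\Theta(1/N)$, so $\Omega(N)$ iterations are required.

**Example 2** (Variance of loss values). Let $N=2$, $f_0=f_2=0$, and $f_1(w;\xi)=\xi$ with $\xi$ uniform on $\{\pm1\}$. All gradients in $w$ vanish, so a bound on gradient variance alone would allow one fixed $B$ for every $\epsilon$.

We have $z_2^t=0$, $|z_1^t|\le1$, and $\mathbb E(z_1^t)^2\ge\beta^2/B$ for $t\ge1$. The difference $x^t=\alpha_2^t-\alpha_1^t$ satisfies
$$x^{t+1}=(1-\eta)x^t+\eta\,(g(z_1^t)-1),$$
because the right side lies in $[-1,1]$ and is therefore unaffected by the projection. Since $g(z)-1\ge z^2/3$ on $[-1,1]$, we get $\liminf_t\mathbb Ex^t\ge\beta^2/(3B)$. As $\|G_\alpha^t\|^2=(x^t)^2/2$, the mean squared gap does not tend to zero.

## 3 Discussion and Conclusions

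Under (2), Algorithm 1 is an inexact descent method for the bounded function $H$. Its convergence follows by summing one inequality.

**Role of the correction step.** The proof uses the correction only through Lemma 3, and it allows $\beta=1$, where $z^{t+1}$ is the plain minibatch estimate. With batches of order $\epsilon^{-2}$, the correction is therefore not needed for the $O(\epsilon^{-4})$ rate.

**Larger step sizes.** Condition (2) allows $\eta=1/(2L)$, whereas [4] takes $\eta$ of order $1/(\kappa L)$. When the last restriction in (2) is the active one, $\gamma$ may grow by the same factor. We do not claim that the resulting dependence on $\kappa$ is optimal.

## A Proof of Theorem 1: Stationarity of Algorithm 1

### A.1 Proof Sketch

Let
$$\Psi(w)=\min_{\alpha\in\Delta^N}F(\alpha,w),\qquad H_t=F(\alpha^t,w^t)-2\Psi(w^t).$$
Since $0\le\Psi\le F\le F_{\max}$, we have $|H_t|\le F_{\max}$.

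The step in $\alpha$ lowers $F$ and leaves $\Psi$ unchanged. The step in $w$ raises $F$ and $\Psi$ by nearly equal amounts, so it also lowers $F-2\Psi$. Lemmas 1 and 2 make this precise for arbitrary gradient errors, and Lemmas 3 and 4 bound those errors.

Throughout, the hypotheses of Theorem 1 are in force, $\mathbb E_t$ conditions on the samples drawn before iteration $t$, and
$$
\begin{gathered}
a_t=\|\alpha^{t+1}-\alpha^t\|,\qquad y^t=v(w^{t+1})-v(w^t),\qquad r^t=z^t-h(w^{t-1}),\\
e_\alpha^t=g_\alpha^t-\nabla_\alpha F(\alpha^t,w^t),\qquad e_w^t=g_w^t-\nabla_wF(\alpha^t,w^t).
\end{gathered}
$$
The initialization gives $y^{-1}=0$ and $r^0=0$.

### A.2 Technical Lemmas

The first lemma is a projected form of a standard inequality; compare [9, 11].

**Lemma 1** (Inexact Projected Step). *Let $\phi$ be $L$ smooth on a closed convex set $X$, let $x\in X$, and let $0<s\le1/(2L)$. For any vector $e$, put $\bar x=\mathcal P_X(x-s\nabla\phi(x))$ and $x^+=\mathcal P_X(x-s\nabla\phi(x)-se)$. Then*
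$$\phi(x)-\phi(x^+)\ge\frac{\|\bar x-x\|^2}{2s}+\frac{\|x^+-x\|^2}{4s}-\frac s2\|e\|^2.$$

*Proof.* Write $p=\nabla\phi(x)$, $u=x^+-x$ and $\bar u=\bar x-x$. Optimality of the two projections gives
$$\langle sp+se+u,\,u-\bar u\rangle\le0,\qquad\langle sp+\bar u,\,\bar u\rangle\le0.$$
Adding these and doubling,
$$2s\langle p,u\rangle+\|u\|^2+\|\bar u\|^2\le-\|u-\bar u\|^2-2s\langle e,u-\bar u\rangle\le s^2\|e\|^2.$$
Combine this with the smoothness bound $\phi(x^+)\le\phi(x)+\langle p,u\rangle+\|u\|^2/(4s)$. ∎

The next lemma contains the whole minimax argument.

**Lemma 2** (One Iteration Descent). *For every $t\ge0$,*
$$H_t-H_{t+1}\ge\frac\eta4\|G_\alpha^t\|^2+\frac\gamma2\|G_w^t\|^2+\frac{a_t^2}{8\eta}+\eta\|y^t\|^2-\frac\eta2\|e_\alpha^t\|^2-\frac\gamma2\|e_w^t\|^2.$$

*Proof.* Drop the index $t$, mark the next iterate by $+$, and let $\alpha^*$ minimize $F(\cdot,w^+)$ over $\Delta^N$. As in the be-the-leader argument [7],
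$$\Psi(w^+)-\Psi(w)\ge F(\alpha^*,w^+)-F(\alpha^*,w)=\langle\alpha^*,y\rangle.$$
Since $F(\alpha',w^+)-F(\alpha',w)=\langle\alpha',y\rangle$ for every $\alpha'$, it follows that
$$H_t-H_{t+1}\ge\big[F(\alpha,w)-F(\alpha^+,w)\big]+\big[F(\alpha,w^+)-F(\alpha,w)\big]+\langle2\alpha^*-\alpha-\alpha^+,y\rangle. \tag{5}$$

Apply Lemma 1 to $F(\cdot,w)$ and to $-F(\alpha,\cdot)$. Proposition 1 and (2) give $\|w^+-w\|^2/(4\gamma)\ge6\|y\|^2/(\eta\mu^2)$. So the two brackets in (5) sum to at least
$$\frac\eta2\|G_\alpha\|^2+\frac\gamma2\|G_w\|^2+\frac{a^2}{4\eta}+\frac{6\|y\|^2}{\eta\mu^2}-\frac\eta2\|e_\alpha\|^2-\frac\gamma2\|e_w\|^2. \tag{6}$$

For the inner product, Definition 1 and the optimality of $\alpha^*$ give
$$\alpha-\eta G_\alpha=\mathcal P_{\Delta^N}\big((I-\eta Q)\alpha-\eta v(w)\big),\qquad\alpha^*=\mathcal P_{\Delta^N}\big((I-\eta Q)\alpha^*-\eta v(w^+)\big).$$
Projections are nonexpansive and $\|I-\eta Q\|_{\rm op}\le1-\eta\mu$. Hence
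$$\|\alpha-\alpha^*\|\le\eta\|G_\alpha\|+(1-\eta\mu)\|\alpha-\alpha^*\|+\eta\|y\|,$$
that is, $\|\alpha-\alpha^*\|\le(\|G_\alpha\|+\|y\|)/\mu$. By Young's inequality, the inner product in (5) has absolute value at most
$$\Big(\frac2\mu\|G_\alpha\|+\frac2\mu\|y\|+a\Big)\|y\|\le\frac\eta4\|G_\alpha\|^2+\frac{a^2}{8\eta}+\Big(\frac4{\eta\mu^2}+\frac2\mu+2\eta\Big)\|y\|^2. \tag{7}$$
Subtract (7) from (6). The remaining coefficient of $\|y\|^2$ is at least $\eta$, because $\eta\mu\le1/2$ implies $2\eta\mu+3\eta^2\mu^2\le2$. ∎

We now turn to the noise. The tracking bound of [3] involves $\|w^t-w^{t-1}\|$. For constant $\beta$ this dependence can be avoided.

**Lemma 3** (Tracking Error). *If $\psi:\mathbb R\to\mathbb R$ is convex and $2$ smooth with $\psi(0)=0$, then*
$$\mathbb E_t\,\psi(r_j^{t+1})\le(1-\beta)\psi(r_j^t)+8\sigma^2/B.$$
*In particular, $\mathbb E\|r^t\|^2\le8N\sigma^2/(\beta B)$ for all $t$.*

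*Proof.* With $\delta=h_j^t-h_j$, the update of $z$ reads
$$r_j^{t+1}=(1-\beta)r_j^t+\zeta,\qquad\zeta=\delta(w^t)-(1-\beta)\delta(w^{t-1}).$$
Both values of $\delta$ have conditional mean zero and variance at most $2\sigma^2/B$. Thus $\mathbb E_t\zeta=0$ and $\mathbb E_t\zeta^2\le8\sigma^2/B$. Smoothness gives $\mathbb E_t\psi(r_j^{t+1})\le\psi((1-\beta)r_j^t)+\mathbb E_t\zeta^2$, and convexity gives the first claim. For the second, take $\psi(x)=x^2$ and iterate from $r^0=0$. ∎

**Lemma 4** (Gradient Difference).
$$\frac\gamma2\sum_{t=0}^T\mathbb E\|e_w^t\|^2\le\sum_{t=0}^T\mathbb E\Big[\frac{a_t^2}{8\eta}+\frac{8\eta G_g^2}{\beta^2}\|r^t\|^2+\Big(2G_g^2+\frac{32G_f^2L_g^2}\beta\Big)\frac{\gamma\sigma^2}B\Big].$$

*Proof.* Put $c=2G_g/L_g$. Let $\psi$ be the Huber function [6], equal to $x^2$ for $|x|\le c$ and to $2c|x|-c^2$ otherwise. It satisfies the hypotheses of Lemma 3, and $\min\{x^2,c^2\}\le\psi(x)\le2c|x|$. In particular, $|g'(x)-g'(x')|^2\le L_g^2\,\psi(x-x')$. We have
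$$e_w^t=\sum_j\alpha_j^t\Big[g'(z_j^{t+1})\,\nabla(h_j^t-h_j)(w^t)+\big(g'(z_j^{t+1})-g'(h_j(w^t))\big)\nabla h_j(w^t)\Big].$$
Since $\alpha^t$ is determined before iteration $t$, Jensen's inequality gives
$$\tfrac12\mathbb E\|e_w^t\|^2\le\frac{2G_g^2\sigma^2}B+4G_f^2L_g^2\,U_t,\qquad U_t:=\mathbb E\sum_j\alpha_j^t\,\psi(r_j^{t+1}). \tag{8}$$
The crude bound $U_t\le\mathbb E\|r^{t+1}\|^2$ already suffices for the $O(\epsilon^{-4})$ rate. The remaining lines only save a factor $N$.

Apply Lemma 3, and then replace $\alpha^t$ by $\alpha^{t-1}$ using Cauchy–Schwarz. With $U_{-1}=a_{-1}=0$,
$$U_t\le(1-\beta)U_{t-1}+2c\,\mathbb E\big[a_{t-1}\|r^t\|\big]+8\sigma^2/B.$$
Summing gives $\beta\sum_{t=0}^TU_t\le\sum_{t=0}^T\mathbb E\big[2c\,a_{t-1}\|r^t\|+8\sigma^2/B\big]$. Multiply (8) by $\gamma$, sum over $t$, and insert this bound. Since $4\gamma G_f^2L_g\le\gamma L\le1/2$, the mixed terms satisfy
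$$\frac{8c\gamma G_f^2L_g^2}\beta\,a_{t-1}\|r^t\|\le\frac{2G_g}\beta\,a_{t-1}\|r^t\|\le\frac{a_{t-1}^2}{8\eta}+\frac{8\eta G_g^2}{\beta^2}\|r^t\|^2,$$
which proves the lemma. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Since $e_\alpha^t=g(z^t)-g(h(w^{t-1}))-y^{t-1}$, we have
$$\frac\eta2\|e_\alpha^t\|^2\le\eta G_g^2\|r^t\|^2+\eta\|y^{t-1}\|^2.$$
Sum Lemma 2 over $t=0,\dots,T$, take expectations, and insert this bound and Lemma 4. The terms in $y$ and $a$ are absorbed by the corresponding terms of Lemma 2, and $H_0-H_{T+1}\le2F_{\max}$. Bounding $\mathbb E\|r^t\|^2$ by Lemma 3 leaves
$$
\begin{aligned}
\sum_{t=0}^T\mathbb E\Big[\frac\eta4\|G_\alpha^t\|^2+\frac\gamma2\|G_w^t\|^2\Big]
&\le2F_{\max}+(T+1)\Big[\Big(1+\frac8{\beta^2}\Big)\frac{8\eta NG_g^2}\beta+2\gamma G_g^2+\frac{32\gamma G_f^2L_g^2}\beta\Big]\frac{\sigma^2}B\\
&\le2F_{\max}+(T+1)\frac{72\,S\sigma^2}{\beta^3B}.
\end{aligned}
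$$
Multiplying by $4/T$ and using $T+1\le2T$ proves (3). ∎

For Corollary 1, let $\tau=\min\{\eta,\gamma\}$. By (3), the mean squared gap is at most $\epsilon^2$ as soon as
$$T\ge\frac{16F_{\max}}{\tau\epsilon^2},\qquad B\ge\frac{1152\,S\sigma^2}{\beta^3\tau\epsilon^2}.$$
Now $1/\tau\le\rho/\eta=O(\rho\kappa L)$. Also, $\gamma G_f^2L_g^2\le1$ gives
$$S/\tau\le\rho\big((N+1)G_g^2+1/\eta\big)=O\big(\rho\max\{NG_g^2,\kappa L\}\big).$$
These are the stated batch size and iteration count, and their product is (4). ∎
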